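\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ug}{\underline{\gamma}}
\newcommand{\diam}{\operatorname{diam}}

\title{A $\log\log T$ threshold for randomization in finite-dimensional\\
non expansive Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Renault and Venel proved that compact non expansive Markov Decision Processes
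have a general uniform value: one randomized strategy is almost optimal for
all evaluations of the stages with small total variation. We determine how much
randomness this requires in the worst case. Let $b(T)$ be the number of fair
coins that the decision-maker may toss during the first $T$ stages. If the state
space has finite box dimension, the value can be guaranteed as soon as
$b(T)-\log_2\ln T$ is bounded from below. Conversely, we construct a
deterministic problem, given by two non expansive maps of the square, whose limit
value is as close to $1$ as we wish and in which every other budget $b$
guarantees only $0$. A similar example, with infinitely many actions, satisfies
the assumptions of Renault and Venel for processes on a subset of a simplex.
Finally, if arbitrary compact state spaces and infinitely many actions are
allowed, no budget is sufficient for all problems.
\end{abstract}

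\section{Introduction}

In a Markov Decision Process (MDP) with finitely many states and actions, a
patient decision-maker has no use for lotteries: by Blackwell (1962), one pure
strategy is optimal for all small discount rates. With infinitely many states or
with partial observation (POMDP), the first existence theorems for the uniform
value, due to Rosenberg, Solan and Vieille (2002) and Renault (2011), used
randomized strategies, except when the transitions are deterministic. Venel and
Ziliotto (2016) then showed that for Ces\`aro means, pure strategies are enough,
both in compact non expansive Gambling Houses and in finite POMDPs.

Renault and Venel (2012) introduced a stronger requirement. The stage payoffs are
weighted by an arbitrary probability $\theta$ on the stages, and the same strategy
must be almost optimal whenever $I(\theta)=\sum_t|\theta_{t+1}-\theta_t|$ is
small. They proved that this \emph{general uniform value} exists in two classes
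of problems. The first consists of the compact Gambling Houses which are non
expansive for the Kantorovich--Rubinstein distance. The second consists of MDPs
on a subset of a simplex, under a condition adapted to their distance $d_*$, and
it contains the belief processes of POMDPs. Their strategies are randomized, as are
the controls of Li (2016) in continuous time. For POMDPs they asked whether this
can be avoided (their Remark 4.3). When states, actions and signals are finite it
can: see Venel and Ziliotto (2021), who build on Chatterjee, Saona and Ziliotto
(2022). One could therefore expect lotteries to be only a convenience in the two
general theorems as well.

We show that they are needed, and we measure the need exactly. Suppose that
at most $b(T)$ fair coins may be tossed during the first $T$ stages. Then the
general uniform value can be guaranteed in all compact non expansive problems of
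finite box dimension if and only if
\begin{equation}\label{B}
\liminf_{T\to\infty}\ \big(b(T)-\log_2\ln T\big)>-\infty. \tag{B}
\end{equation}
Our main result is the lower bound, Theorem \ref{thmG}. It gives a deterministic
problem on $[0,1]^2$, with two actions and limit value at least $1-\delta$, where
all the budgets violating \eqref{B} guarantee $0$, the lowest possible payoff.
Theorem \ref{thmM} gives an example in the second class, with infinitely many
actions, and Theorem \ref{thmU} is the matching upper bound. We also compute, in
the first example, the exact trade-off between entropy and payoff (Proposition
\ref{proH}). Finally some restriction on the size of the problem is necessary:
for every budget, however large, there is a compact non expansive Gambling House
with infinitely many actions where this budget guarantees $0$ (Theorem
\ref{thmI}).

Bounds on the entropy of a strategy, or on the growth of a set of strategies, have
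been studied in repeated games by Neyman and Okada (2000, 2009) and by
Hub\'a\v{c}ek, Naor and Ullman (2016). There, randomness serves to hide the next
action from an opponent who watches the play. We know of no earlier bound of this
kind for the general uniform value. For a \emph{fixed} horizon $T$, the order
$\log\log T$ comes from the sampling argument of Newman (1991), Alth\"ofer (1994)
and Lipton and Young (1994). Our upper bound uses that argument. The additional
work is to obtain one strategy for all horizons, and an arbitrary additive
constant in \eqref{B}.

The lower bound has to hold in a single problem, at all horizons, although
compactness and non expansiveness allow the decision-maker to pass from one
trajectory to another at a small cost. It rests on a quantitative form of a
classical fact: a thickly syndetic set of integers may have small density, and
yet any finite family of its translates has a nonempty intersection (see
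Furstenberg 1981 for syndetic and thick sets). We combine a hierarchy of periodic
words, in the tradition of Oxtoby (1952), with the idea that translates of a
random set cover inefficiently (Erd\H{o}s 1954; Bollob\'as, Janson and Riordan
2011).

Section \ref{sec2} constructs a set of words and represents it by non expansive
maps of the interval. Section \ref{sec3} presents the models and proves that
\eqref{B} is the threshold. Section \ref{sec4} deals with entropy and with general
compact spaces.

\section{Words with common zeros}\label{sec2}

\subsection{A language of polynomial growth}

All words are written with the letters $0$ and $1$. A \emph{factor} of a word is a
nonempty string of consecutive letters of this word. Words of the same length have
a \emph{common zero} if there is a position where all of them have the letter $0$.
Given a set of words $\LL$, we write $\LL_n$ for its words of length $n$.

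\begin{thm}\label{thmL}
For each $\delta\in(0,1)$ there exist an integer $M\geq3$ and a set $\LL$ of
nonempty finite words, containing $0$ and closed under taking factors, such that:
\begin{enumerate}
\item[1)] $|\LL_n|\leq M^6n^6$ for all $n\geq 1$.
\item[2)] For infinitely many $\ell$, there is a word $w$ of length $\ell$ with at
most $\delta\ell$ zeros such that all factors of length $\ell$ of $0^\ell w$
belong to $\LL$.
\item[3)] If $N\geq1$ and $n\geq M^{8N}$, any $N$ words of $\LL_n$ have a common
zero.
\end{enumerate}
\end{thm}

The letters will later be payoffs. Property 2) will make the value large, 3) will
give the rate $\log\log T$, and 1) will keep the dimension finite.

\subsection{Proof of Theorem \ref{thmL}}

Put $\rho=\delta/4$ and fix an integer $M\geq3$ with $M\rho^2\geq16\ln M$. We call
a probability $\pi$ on $\{0,1\}^\ell$ \emph{spread} if
$$\pi\big(\{w:\ w_t=0\ \ \forall t\in S\}\big)\geq\rho^{|S|}
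\qquad\text{for all }S\subset\{1,\dots,\ell\}.$$
We denote by $\zeta(\pi)$ the expected proportion of zeros under $\pi$.

We use the inequality of McDiarmid (1989). If $\Phi$ is a function of $m$
independent variables, and changing one variable changes $\Phi$ by at most $K$,
then for $s>0$ each of the events $\{\Phi\leq\E\Phi-s\}$ and $\{\Phi\geq\E\Phi+s\}$
has probability at most $\exp(-2s^2/(mK^2))$.

\begin{lem}\label{lemc}
Let $N\geq1$, $\ell\leq M^{2N}$, $m=M^N$ and $\eta=\rho^N$. Let $\pi$ be a spread
probability on $\{0,1\}^\ell$. There exists $c\in\{0,1\}^{\Z}$ with period $m\ell$,
whose blocks $c_{j\ell+1}\cdots c_{(j+1)\ell}$ are in the support of $\pi$, such
that:
\begin{enumerate}
\item[(i)] the proportion of zeros in a period is at most $\zeta(\pi)+\eta/2$;
\item[(ii)] for every $S\subset\Z$ with $1\leq|S|\leq N$,
$$\Phi_S:=\frac1m\,\big|\{j\in\{0,\dots,m-1\}:\ c_{s+j\ell}=0\ \ \forall s\in S\}\big|
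\ \geq\ \rho^{|S|}-\frac\eta2.$$
\end{enumerate}
\end{lem}

\begin{proof}
Draw the $m$ blocks of a period independently according to $\pi$. Reducing $S$
modulo $m\ell$ leaves $\Phi_S$ unchanged and does not increase $|S|$. So it is
enough to consider subsets of $\Z/m\ell\Z$, and there are at most
$(m\ell)^N\leq M^{3N^2}$ of them to consider. The blocks are independent and $\pi$
is spread, hence $\E\Phi_S\geq\rho^{|S|}$. For a given block and a given $s$,
exactly one $j$ puts $s+j\ell$ in this block. Thus changing a block changes
$\Phi_S$ by at most $N/m$. It changes the proportion of zeros by at most $1/m$.

Each of our conditions therefore fails with probability at most
$\exp(-m\eta^2/(2N^2))$. Since $N\leq2^{N-1}$, we have
$$m\eta^2=(M\rho^2)^N\geq16^N\ln M\geq16N^4\ln M.$$
The probability that some condition fails is at most
$(M^{3N^2}+1)M^{-8N^2}<1$.
\end{proof}

For $k\geq0$ we put
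$$m_k=M^{2^k},\qquad\eta_k=\rho^{2^k},\qquad\ell_k=M^{2^{k+1}-2},$$
so that $\ell_0=1$ and $\ell_{k+1}=m_k^2\ell_k=M^2\ell_k^2$. We construct
by induction spread probabilities $\pi_k$ on $\{0,1\}^{\ell_k}$, starting with
$\pi_0(0)=\rho$ and $\pi_0(1)=1-\rho$.

Given $\pi_k$, let $c^k$ be the sequence provided by Lemma \ref{lemc} with
$N=2^k$. Then $\pi_{k+1}$ is the law of the following word. With probability
$\eta_k$ it is $0^{\ell_{k+1}}$. Otherwise it is
$c^k_{j\ell_k+1}\cdots c^k_{j\ell_k+\ell_{k+1}}$, with $j$ uniform in
$\{0,\dots,m_k-1\}$.

We check that $\pi_{k+1}$ is spread. If $|S|>2^k$, the word vanishes on $S$ with
probability at least $\eta_k\geq\rho^{|S|}$. If $1\leq|S|\leq2^k$, this
probability is at least
$$\eta_k+(1-\eta_k)\Big(\rho^{|S|}-\frac{\eta_k}2\Big)
\geq\rho^{|S|}+\eta_k\Big(\frac12-\rho^{|S|}\Big)\geq\rho^{|S|}.$$
Moreover $\ell_{k+1}$ is a multiple of the period $m_k\ell_k$, so
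$\zeta(\pi_{k+1})\leq\zeta(\pi_k)+\frac32\eta_k$. As $\sum_k\eta_k\leq2\rho$, we
get
\begin{equation}\label{eqzeta}
\zeta(\pi_k)\leq4\rho=\delta\qquad\text{for all }k.
\end{equation}

Let $W_k$ be the support of $\pi_k$. It contains $0^{\ell_k}$, and every word of
$W_{k+1}$ is a concatenation of words of $W_k$. For $k\geq 1$ we have
$|W_k|\leq m_{k-1}+1\leq\ell_k$.

We define $\LL$ as the set of words $u$ such that, for some $k$ with
$\ell_k\geq|u|$, $u$ is a factor of a concatenation of words of $W_k$. This set
contains $0$ and is closed under taking factors. If $u\in\LL_n$ and $k$ is the
smallest index with $\ell_k\geq n$, then $u$ is a factor of some $ww'$ with
$w,w'\in W_k$, and we may assume that it starts inside $w$.

\medskip\noindent\emph{Property 1).} It is clear for $n=1$. For $n\geq2$ and $k$
as above, $\ell_k=M^2\ell_{k-1}^2\leq M^2n^2$, and
$|\LL_n|\leq\ell_k|W_k|^2\leq\ell_k^3\leq M^6n^6$.

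\medskip\noindent\emph{Property 2).} By \eqref{eqzeta}, some $w\in W_k$ has at most
$\delta\ell_k$ zeros, and $0^{\ell_k}w$ is a concatenation of words of $W_k$.

\medskip\noindent\emph{Property 3).} Choose $k$ with $N\leq2^k<2N$. Then
$\ell_{k+1}\leq M^{8N}$. Taking prefixes, we may assume that our words
$u^1,\dots,u^N$ have length $\ell_{k+1}$. Each of them consists of at most two
pieces of words of $W_{k+1}$. The junctions between pieces cut
$\{1,\dots,\ell_{k+1}\}$ into at most $N+1\leq m_k$ intervals. One of these
intervals, say $J$, has length at least $m_k\ell_k$.

For each $i$, either $u^i$ vanishes on $J$, or there is an integer $s_i$ such that
$u^i_t=c^k_{s_i+t}$ for all $t\in J$. Let $S$ be the set of these $s_i$. If $S$ is
empty we are done. Otherwise Lemma \ref{lemc} gives $\Phi_S\geq\eta_k/2>0$, so
$c^k$ vanishes on $S+j\ell_k$ for some $j$. The interval $J$ contains an integer
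congruent to $j\ell_k$ modulo $m_k\ell_k$, and this integer is a common zero.
\hfill$\Box$

\subsection{A non expansive cost on the interval}

We now charge a cost for writing words outside $\LL$. The cost is computed from a
single real variable, which evolves in a non expansive way.

\begin{thm}\label{thmC}
For each $\delta\in(0,1)$ there exist a point $\xi_0\in[0,1]$ and Lipschitz maps
$f_0,f_1,\varphi,\chi$ from $[0,1]$ to itself such that
\begin{equation}\label{eqne}
|f_a(\xi)-f_a(\xi')|+|\varphi(\xi)-\varphi(\xi')|\leq|\xi-\xi'|
\qquad\forall a\in\{0,1\},\ \forall\xi,\xi'\in[0,1],
\end{equation}
and such that the following holds. For $a=(a_t)_{t\geq1}\in\{0,1\}^{\N^*}$, put
$\xi_t=f_{a_t}(\xi_{t-1})$ and $C_t(a)=\sum_{s=0}^{t-1}\varphi(\xi_s)$. Then:
\begin{enumerate}
\item[a)] $\chi(\xi_t)=a_t$ for all $a$ and all $t\geq1$.
\item[b)] For infinitely many $\ell$, there is a sequence $a$ with
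$\sum_{t\leq\ell}a_t\geq(1-\delta)\ell$ and $C_\ell(a)\leq1/\ell$.
\item[c)] For all integers $n,B\geq1$ there is an integer
$\Lambda=\Lambda(n,B)\geq2$ with the following property. For all $N\geq1$ and all
sequences $a^1,\dots,a^N$, there is an interval $J\subset\{1,\dots,\Lambda^N\}$ of
$n$ integers such that
$$\forall i\leq N,\ \forall t\in J,\qquad a^i_t=0\quad\text{or}\quad C_t(a^i)>B.$$
\end{enumerate}
\end{thm}

Note that the conclusion of c) involves only the first $\Lambda^N$ terms of the
sequences.

\subsection{Proof of Theorem \ref{thmC}}

Take $\LL$ and $M$ from Theorem \ref{thmL}, and put $\beta_n=1/(4M^6n^8)$. Then
$\sum_n\beta_n|\LL_n|\leq1/2$.

Let $H$ be the set of left-infinite binary sequences, which is compact for the
product topology. For $h\in H$ we write $[h]_n$ for the word made of its last $n$
letters, and $ha$ for $h$ followed by the letter $a$. We compare two elements of
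$H$, or two words of equal length, at the rightmost position where they differ.
Appending a letter preserves this total order, a property familiar from the
transform of Burrows and Wheeler (1994). For $u\in\LL_n$, let $s_u(h)$ be $-1$, $0$
or $1$ according as $[h]_n<u$, $[h]_n=u$ or $[h]_n>u$. Define two continuous maps
from $H$ to $[0,1]$ by
$$\Xi(h)=\frac12+\sum_{n\geq1}\beta_n\sum_{u\in\LL_n}s_u(h),\qquad
\psi(h)=\sum_{n\geq1}(\beta_n-\beta_{n+1})\one_{[h]_n\notin\LL}.$$
Since $\LL$ is closed under taking factors,
\begin{equation}\label{eqpsi}
[h]_n\in\LL\ \Longrightarrow\ \psi(h)\leq\beta_{n+1},\qquad
[h]_n\notin\LL\ \Longrightarrow\ \psi(h)\geq\beta_n.
\end{equation}

\begin{lem}\label{lemXi}
For all $h,h'\in H$ and $a\in\{0,1\}$,
$$|\Xi(ha)-\Xi(h'a)|+|\psi(h)-\psi(h')|\leq|\Xi(h)-\Xi(h')|.$$
If $h$ and $h'$ have different last letters, then $|\Xi(h)-\Xi(h')|\geq\beta_1$.
\end{lem}

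\begin{proof}
Put $R_n(h,h')=\sum_{u\in\LL_n}|s_u(h)-s_u(h')|$. All the maps $s_u$ are non
decreasing on the totally ordered set $H$. Hence
$$|\Xi(h)-\Xi(h')|=\sum_{n\geq1}\beta_nR_n(h,h').$$
The second assertion follows, because $0\in\LL_1$.

We have $R_1(ha,h'a)=0$. Consider a word $ua'\in\LL_{n+1}$ with $n\geq1$ and last
letter $a'$, so that $u\in\LL_n$. If $a'\neq a$, then $s_{ua'}(ha)=s_{ua'}(h'a)$.
If $a'=a$, then $s_{ua'}(ha)=s_u(h)$ and $s_{ua'}(h'a)=s_u(h')$. Therefore
$R_{n+1}(ha,h'a)\leq R_n(h,h')$, and
$$|\Xi(ha)-\Xi(h'a)|\leq\sum_{n\geq1}\beta_{n+1}R_n(h,h').$$
If exactly one of the words $[h]_n$ and $[h']_n$ is in $\LL$, this word contributes
$1$ to $R_n(h,h')$. Consequently
$$|\psi(h)-\psi(h')|\leq\sum_{n\geq1}(\beta_n-\beta_{n+1})R_n(h,h').$$
It remains to add the last two inequalities.
\end{proof}

By the lemma, the formulas
$$f_a(\Xi(h))=\Xi(ha),\qquad\varphi(\Xi(h))=\psi(h),\qquad\chi(\Xi(h))=[h]_1$$
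define Lipschitz maps on the compact set $\Xi(H)$, and $(f_a,\varphi)$ is
$1$-Lipschitz from this set to $(\R^2,\|\cdot\|_1)$. We extend the maps affinely
on each gap of $\Xi(H)$, and by constants to the left and to the right of
$\Xi(H)$. This preserves the Lipschitz constants, so \eqref{eqne} holds.

Let $h^0=\cdots000$ and $\xi_0=\Xi(h^0)$. For every sequence $a$ we have
$\xi_t=\Xi(h^0a_1\cdots a_t)$, which gives a). If $a$ begins with a word $w$ as in
property 2) of Theorem \ref{thmL}, then \eqref{eqpsi} yields
$C_\ell(a)\leq\ell\beta_{\ell+1}\leq1/\ell$. This gives b).

We finally prove c). Put $L=M^{8nN}+n$, and cut $\N^*$ into the blocks
$\{jL+1,\dots,(j+1)L\}$, $j\geq0$. Say that block $j$ is \emph{faulty} for a
sequence $a$ if
$$C_{jL+1}(a)\leq B\qquad\text{and}\qquad a_{jL+1}\cdots a_{(j+1)L}\notin\LL.$$
In this case $C_{(j+1)L+1}(a)\geq C_{jL+1}(a)+\beta_L$ by \eqref{eqpsi}. So a
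sequence has at most $B/\beta_L+1=4M^6BL^8+1$ faulty blocks. Among the first
$6NM^6BL^8$ blocks there is thus a block $j$ which is faulty for none of
$a^1,\dots,a^N$. Since $L\leq2M^{8nN}$, this block ends no later than
$$6NM^6BL^9\leq\Lambda^N,\qquad\text{where }\Lambda=2^{13}BM^{72n+6}.$$

The sequences with $C_{jL+1}(a^i)>B$ satisfy $C_t(a^i)>B$ on the whole block. For
each of the other sequences, the $n$ words
$$(a^i_{jL+s+t})_{1\leq t\leq L-n},\qquad s=0,\dots,n-1,$$
belong to $\LL$. We obtain at most $nN$ words of length $M^{8nN}$, and by property
3) they have a common zero $t$ (take $t=1$ if there is no such word). The interval
$J=\{jL+t,\dots,jL+t+n-1\}$ is as required. \hfill$\Box$

\section{Coin tosses in compact non expansive Markov Decision Processes}\label{sec3}

We consider the two models of Renault and Venel (2012), and first fix a notation
which covers both. There is a set of states $X$, and a nonempty set of actions
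$A(x)$ at each state $x$. At stage $t\geq1$ the decision-maker, who knows the past
states $x_0,\dots,x_{t-1}$, picks $a_t\in A(x_{t-1})$. He receives
$g(x_{t-1},a_t)\in[0,1]$, and $x_t$ is drawn from
$q(x_{t-1},a_t)\in\Delta_f(X)$. Here $\Delta_f$ stands for probabilities with
finite support, and functions on $X$ are extended linearly to $\Delta_f(X)$. A
behavior strategy selects after each history a lottery with finite support on the
available actions.

An \emph{evaluation} is a probability $\theta$ on $\N^*$, and its \emph{impatience}
is $I(\theta)=\sum_{t\geq1}|\theta_{t+1}-\theta_t|$. We put
$$\gamma_\theta(x,\sigma)=\E_{x,\sigma}\sum_{t\geq1}\theta_t\,g(x_{t-1},a_t),\qquad
v_\theta(x)=\sup_\sigma\gamma_\theta(x,\sigma),$$
and we write $v_n$ when $\theta$ is uniform on $\{1,\dots,n\}$. The uniform
evaluation on any interval of $n$ stages has impatience at most $2/n$. The payoff
\emph{guaranteed} by $\sigma$ at $x$ is
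$$\ug(x,\sigma)=\lim_{\alpha\to0}\ \inf_{I(\theta)\leq\alpha}\gamma_\theta(x,\sigma).$$

\begin{defi}\label{defguv}
The problem has general uniform value $v^*$ if for each $\varepsilon>0$ there are
$\alpha>0$ and behavior strategies $(\sigma(x))_{x\in X}$ such that, for all $x$
and all $\theta$ with $I(\theta)\leq\alpha$,
$$|v_\theta(x)-v^*(x)|\leq\varepsilon\qquad\text{and}\qquad
\gamma_\theta(x,\sigma(x))\geq v^*(x)-\varepsilon.$$
\end{defi}

\begin{defi}
A budget is a non decreasing map $b:\N^*\to\N$. Let $\omega_1,\omega_2,\dots$ be
independent fair bits, independent of the moves of nature. In a $b$-strategy, the
action at each stage $t$ is a function of $x_0,\dots,x_{t-1}$ and
$\omega_1,\dots,\omega_{b(t)}$. The budget $b$ is sufficient for a problem if
Definition \ref{defguv} is satisfied with $b$-strategies $\sigma(x)$.
\end{defi}

Pure strategies correspond to $b=0$. Condition \eqref{B} can be written
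$\liminf_T2^{b(T)}/\ln T>0$.

\subsection{Budgets for Gambling Houses}

A Gambling House $(X,F,r)$ consists of a correspondence
$F:X\rightrightarrows\Delta_f(X)$ with nonempty values and a payoff $r:X\to[0,1]$.
In the above notation, $A(x)=F(x)$, $q(x,u)=u$ and $g(x,u)=r(u)$. The house is
\emph{deterministic} if $F$ offers only Dirac measures, which we identify with
points. We call it \emph{compact non expansive} if $(X,d)$ is compact metric, $r$
is continuous, and
$$\forall x,x'\in X,\ \forall u\in F(x),\ \exists u'\in F(x'),\qquad
d_{KR}(u,u')\leq d(x,x').$$
Here $d_{KR}(u,u')$ is the supremum of $f(u)-f(u')$ over the $1$-Lipschitz functions
$f$. Such a house has a general uniform value (Renault and Venel 2012, Theorem
3.9). Our main result is the following.

\begin{thm}\label{thmG}
For each $\delta\in(0,1)$ there exist two $1$-Lipschitz maps $F_0,F_1$ from
$X=([0,1]^2,\|\cdot\|_1)$ to itself, a Lipschitz payoff $r:X\to[0,1]$ and a state
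$x_0$ such that, in the deterministic house with $F(x)=\{F_0(x),F_1(x)\}$:
\begin{enumerate}
\item[1)] $v^*(x_0)\geq1-\delta$.
\item[2)] For every budget $b$ violating \eqref{B}, every $b$-strategy $\sigma$ and
every $\alpha>0$, there is an evaluation $\theta$ with $I(\theta)\leq\alpha$ and
$\gamma_\theta(x_0,\sigma)=0$.
\end{enumerate}
\end{thm}

\begin{rem}
This house is deterministic, compact and non expansive. By Renault (2011), for
each $\varepsilon>0$ it has a pure play which is $\varepsilon$-optimal for all long
enough Ces\`aro means. So the whole need for randomization comes from the passage
to general evaluations.
\end{rem}

\subsection{Budgets for standard MDPs}

Let $K$ be a finite set, and endow $\Delta(K)$ with the norm $\|\cdot\|_1$. Let
$D_1$ be the set of continuous functions $f$ on $\Delta(K)$ such that
$\alpha f(x)-\beta f(y)\leq\|\alpha x-\beta y\|_1$ for all $x,y\in\Delta(K)$ and
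$\alpha,\beta\geq0$. The distance of Renault and Venel is
$d_*(u,u')=\sup_{f\in D_1}(f(u)-f(u'))$. Functions in $D_1$ are $1$-Lipschitz, so
$d_*\leq d_{KR}$.

We call \emph{non expansive standard MDP} a problem where $X$ is a compact subset
of $\Delta(K)$, the action set $A$ does not depend on the state, and for all
$x,y\in X$, $a\in A$, $f\in D_1$ and $\alpha,\beta\geq0$,
\begin{equation}\label{eqRV}
\begin{split}
|\alpha f(q(x,a))-\beta f(q(y,a))|&\leq\|\alpha x-\beta y\|_1,\\
|\alpha g(x,a)-\beta g(y,a)|&\leq\|\alpha x-\beta y\|_1.
\end{split}
\end{equation}
Such a problem has a general uniform value (Renault and Venel 2012, Theorem 3.19).
The lower bound persists in this class.

\begin{thm}\label{thmM}
There exist a non expansive standard MDP with $|K|=3$ and
$A=[0,1]\times\{0,1\}$, and a state $x_0$ with $v^*(x_0)\geq1/2$, such that
$\ug(x_0,\sigma)=0$ for every budget $b$ violating \eqref{B} and every $b$-strategy
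$\sigma$.
\end{thm}

In particular, the existence of pure $\varepsilon$-optimal strategies for the
general uniform value of finite POMDPs is not a consequence of \eqref{eqRV} alone.

We now state the upper bound, for both models. Let $\NN(s)$ be the smallest number
of closed balls of radius $s$ covering $X$. The space $X$ has \emph{finite box
dimension} if $\NN(s)$ is bounded by a polynomial in $1/s$. This holds for all
bounded subsets of a finite-dimensional normed space.

\begin{thm}\label{thmU}
Consider a non expansive standard MDP, or a compact non expansive Gambling House
with $\int_0^1\ln\NN(s)\,ds<\infty$. Then every budget satisfying \eqref{B} is
sufficient.
\end{thm}

The three theorems together give the threshold.

\begin{cor}
For a budget $b$, the following are equivalent:
\begin{enumerate}
\item[(i)] $b$ satisfies \eqref{B};
\item[(ii)] $b$ is sufficient for all compact non expansive Gambling Houses of
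finite box dimension;
\item[(iii)] $b$ is sufficient for all deterministic compact non expansive Gambling
Houses on $([0,1]^2,\|\cdot\|_1)$ with at most two actions per state;
\item[(iv)] $b$ is sufficient for all non expansive standard MDPs.
\end{enumerate}
\end{cor}

\subsection{Proof of Theorem \ref{thmG}}\label{subG}

We use the maps of Theorem \ref{thmC}. The second coordinate of the state is a
capital, from which the costs are deducted:
$$F_a(\xi,y)=\big(f_a(\xi),\,(y-\varphi(\xi))_+\big),\qquad
r(\xi,y)=y\,\chi(\xi),\qquad x_0=(\xi_0,1).$$
Both maps are $1$-Lipschitz by \eqref{eqne}, and $r$ is Lipschitz. We identify the
actions with $0$ and $1$. By a), a sequence of actions $a$ played from $x_0$ gives
at stage $t$ the payoff
\begin{equation}\label{eqpay}
a_t\,(1-C_t(a))_+.
\end{equation}
By b), $v_\ell(x_0)\geq(1-\delta)(1-1/\ell)$ for infinitely many $\ell$. Hence
$v^*(x_0)\geq1-\delta$.

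Let $b$ violate \eqref{B} and let $\sigma$ be a $b$-strategy. Fix $n\geq2/\alpha$
and put $\Lambda=\Lambda(n,1)$. Since $\liminf_T2^{b(T)}/\ln T=0$, there is $T$ such
that $N=2^{b(T)}$ satisfies $\Lambda^N\leq T$. Under $\sigma$, the word
$a_1\cdots a_T$ takes at most $N$ values. By c) and \eqref{eqpay}, there is an
interval of $n$ stages within $\{1,\dots,T\}$ on which all of them give the payoff
$0$. We take $\theta$ uniform on this interval. \hfill$\Box$

\begin{rem}
The fairness of the coins plays no role. The proof applies to any behavior
strategy under which the number $N_T$ of possible values of $a_1\cdots a_T$
satisfies $\liminf_TN_T/\ln T=0$. Also, any lottery over countably many pure plays
guarantees $0$: apply c) to finitely many plays carrying almost all the
probability.
\end{rem}

\subsection{Proof of Theorem \ref{thmM}}

We apply Theorem \ref{thmC} with $\delta=1/3$, and turn the cost into a
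probability of absorption. Put
$$p(\xi)=\tfrac14(1,\,1+\xi,\,2-\xi),\qquad\partial=(1,0,0),\qquad
X=p([0,1])\cup\{\partial\},\qquad x_0=p(\xi_0).$$
In an action $(z,a)$, the number $z$ can be read as a report of the current value
of $\xi$. Given $(z,a)$, define $\lambda:X\to[0,1]$ by
$$\lambda(p(\xi))=\tfrac18\big(|\xi-z|+\varphi(z)\big)\in[0,\tfrac14],\qquad
\lambda(\partial)=1.$$
For $x=(x(1),x(2),x(3))\in X$ we set
$$q(x,(z,a))=(1-\lambda(x))\,\delta_{p(f_a(z))}+\lambda(x)\,\delta_\partial,\qquad
g(x,(z,a))=a\,(x(2)+x(3)).$$
Thus $\partial$ is absorbing with payoff $0$, and elsewhere the payoff is $3a/4$.

\begin{lem}
This MDP satisfies \eqref{eqRV}.
\end{lem}

\begin{proof}
The payoff is linear in $x$ with coefficients in $[0,1]$, which gives the second
inequality. Fix an action $(z,a)$ and $x,y\in X$. We first find
$c\in[-1/3,1]^3$ such that $\langle c,x\rangle=\lambda(x)$ and
$\langle c,y\rangle=\lambda(y)$.

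Suppose that $x=p(\xi)$ and $y=p(\xi')$. There is an affine function
$t\mapsto m+s(t-\frac12)$, with $|s|\leq1/8$, which equals $\lambda(x)$ at $\xi$ and
$\lambda(y)$ at $\xi'$. Necessarily $m\in[-1/16,5/16]$. The vector
$c=(m,m+2s,m-2s)$ lies in $[-5/16,9/16]^3$ and satisfies
$\langle c,p(t)\rangle=m+s(t-\frac12)$, so it is suitable. If $x=p(\xi)$ and
$y=\partial$, take $c=(1,m,m)$ with $m=(4\lambda(x)-1)/3\in[-1/3,0]$. The symmetric
case is the same. If $x=y=\partial$, take $c=(1,1,1)$.

Put $p'=p(f_a(z))$, and let $P$ be the matrix whose row $k$ is
$(1-c_k)p'+c_k\partial$. The first entry of this row is $(1+3c_k)/4\geq0$, and the
others are nonnegative because $c_k\leq1$. So $P$ is a stochastic matrix. Moreover
$xP=(1-\lambda(x))p'+\lambda(x)\partial$, and similarly for $y$.

Let $f\in D_1$. For all reals $\mu,\nu$ we have
$|\mu f(p')+\nu f(\partial)|\leq\|\mu p'+\nu\partial\|_1$. Indeed this follows from
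$|f|\leq1$ if $\mu\nu\geq0$, and from the definition of $D_1$ otherwise. Hence
$$|\alpha f(q(x,(z,a)))-\beta f(q(y,(z,a)))|\leq\|(\alpha x-\beta y)P\|_1
\leq\|\alpha x-\beta y\|_1,$$
which is the first inequality.
\end{proof}

Take $a$ and $\ell$ as in b), and play $(\xi_{t-1},a_t)$ at each stage $t$. The
probability of reaching $\partial$ within $\ell$ stages is at most
$C_\ell(a)/8\leq1/\ell$. So $v^*(x_0)\geq\frac34(1-\delta)=\frac12$.

Consider now any pure strategy. There is only one history of each length which
starts at $x_0$, is compatible with the strategy and avoids $\partial$. So until
absorption, the strategy plays a fixed sequence $(z_t,a_t)_{t\geq1}$, and the state
after stage $t$ is $p(\xi'_t)$, with $\xi'_0=\xi_0$ and $\xi'_t=f_{a_t}(z_t)$. The
conditional probability of absorption at stage $t$ is
$$\lambda_t=\tfrac18\big(|\xi'_{t-1}-z_t|+\varphi(z_t)\big).$$
We show that false reports do not reduce the cost. Let $(\xi_t)$ be associated with
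$a=(a_t)$ as in Theorem \ref{thmC}. By \eqref{eqne},
$$|\xi_t-\xi'_t|+\varphi(\xi_{t-1})-\varphi(z_t)\leq|\xi_{t-1}-z_t|
\leq|\xi_{t-1}-\xi'_{t-1}|+|\xi'_{t-1}-z_t|.$$
Summing over the stages gives $C_t(a)\leq8\sum_{s\leq t}\lambda_s$. Since
$\lambda_t\leq1/4$ and $e^{1/4}<4/3$, the expected payoff at stage $t$ is
\begin{equation}\label{eqpay2}
\tfrac34\,a_t\prod_{s<t}(1-\lambda_s)\ \leq\ a_t\,e^{-C_t(a)/8}.
\end{equation}

Let $b$ violate \eqref{B}, let $\sigma$ be a $b$-strategy, and fix $n,B\geq1$.
Choose $T$ such that $N=2^{b(T)}$ satisfies $\Lambda(n,B)^N\leq T$. Up to stage $T$,
$\sigma$ is a lottery over $N$ pure strategies. By c) and \eqref{eqpay2}, there is an
interval of $n$ stages on which each expected payoff is at most $e^{-B/8}$. As $n$
and $B$ are arbitrary, $\ug(x_0,\sigma)=0$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thmU}}

In both cases $\int_0^1\ln\NN(s)\,ds<\infty$. We write $D=d_{KR}$ for a Gambling
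House and $D=d_*$ for a standard MDP, so that $D\leq d_{KR}$.

A \emph{rule} $\tau$ assigns to each state a lottery with finite support on its
actions. If the current state has law $u\in\Delta_f(X)$ and $\tau$ is used, we
denote by $Q(u,\tau)$ the law of the next state and by $G(u,\tau)$ the expected
payoff. We need the following known result.

\begin{lem}[Renault and Venel 2012, Lemmas 3.22 and 3.26]\label{lemRV}
There is a non decreasing function $\mu$, with $\mu(s)\to0$ as $s\to0$, such that
for all $u,u'\in\Delta_f(X)$ and every rule $\tau$, some rule $\tau'$ satisfies
$$D(Q(u,\tau),Q(u',\tau'))\leq D(u,u'),\qquad
|G(u,\tau)-G(u',\tau')|\leq\mu(D(u,u')).$$
\end{lem}

For a standard MDP, $\mu(s)=s$. For a Gambling House, $G=r\circ Q$, and $\mu$ is the
modulus of continuity of $r$ on the compact space of Borel probabilities on $X$.

Letting $n\to\infty$ in the recursive formula
$nv_n(x)=\sup_a\big(g(x,a)+(n-1)v_{n-1}(q(x,a))\big)$, we obtain by uniform
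convergence
\begin{equation}\label{eqexc}
v^*(x)=\sup_{a\in A(x)}v^*(q(x,a)).
\end{equation}
Thus $\E\,v^*(x_t)\leq v^*(x)$ for all $t$, under every strategy from $x$.
Conditioning on the history before an interval $J$ of $n$ stages, we see that every
strategy satisfies
\begin{equation}\label{equp}
\E\Big(\frac1n\sum_{t\in J}g(x_{t-1},a_t)\Big)\leq v^*(x)+\|v_n-v^*\|_\infty.
\end{equation}

The next lemma is a standard estimate for empirical measures (compare Dudley 1969).
It is the only place where the covering numbers are used.

\begin{lem}\label{lemS}
There is a summable sequence $(e_j)_{j\geq1}$ with the following property. If $U$ is
the average of $2^j$ independent random elements of $\Delta_f(X)$, each taking
finitely many values, then $\E\,d_{KR}(U,\E U)\leq e_j$.
\end{lem}

\begin{proof}
Put $u=\E U$. Partition $X$ into at most $\NN(s)$ cells, each contained in a ball of
radius $s$. For a cell $V$, the variance of $U(V)$ is at most $2^{-j}u(V)$. By the
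Cauchy--Schwarz inequality, $\E\sum_V|U(V)-u(V)|\leq(2^{-j}\NN(s))^{1/2}$. Moving
the mass of each cell to the center of its ball, we get
$$\E\,d_{KR}(U,u)\leq2s+\diam(X)\,(2^{-j}\NN(s))^{1/2}.$$
So we may take $e_j=2s_j+\diam(X)\,2^{-j/4}$, where
$s_j=\inf\{s>0:\NN(s)\leq2^{j/2}\}$. If $s<s_j$ then $j<2\log_2\NN(s)$. Hence
$\sum_{j\geq1}s_j\leq2\int_0^\infty\log_2\NN(s)\,ds<\infty$.
\end{proof}

Fix a budget $b$ satisfying \eqref{B} and $\varepsilon>0$. We will follow a good
behavior strategy with a population of pure strategies, whose size doubles from one
epoch to the next.

\medskip\noindent\textbf{Step 1: parameters.} There is $L\geq1$ such that
$2^{b(T)}\geq(\ln T)/L$ for all large $T$. Put
$$\lambda=(2L+3)/\varepsilon,\qquad\eta=e^{-\lambda}/4.$$
By Definition \ref{defguv}, there is $n$ such that $\|v_n-v^*\|_\infty\leq\eta$ and
such that, from each state $x'$, some behavior strategy $\sigma(x')$ has expected
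average payoff at least $v^*(x')-\eta$ on every interval of $n$ stages.

A \emph{block} is now an interval $\{in+1,\dots,(i+1)n\}$. Put
$T_j=n\lceil\exp(L2^j)\rceil$. \emph{Epoch} $j$ consists of the stages
$T_j+1,\dots,T_{j+1}$, and is a union of at most $2\exp(2L2^j)$ blocks. Choose
$k\geq1$ so large that
$$b(T_j)\geq j\ \text{ for all }j\geq k,\qquad\text{and}\qquad
\mu\Big(2\sum_{j\geq k}e_j\Big)\leq\eta.$$
None of these choices depends on the initial state $x$, which we now fix.

\medskip\noindent\textbf{Step 2: a reference play.} By \eqref{eqexc}, there is a pure
strategy for the first $T_k$ stages under which the law $z_{T_k}$ of $x_{T_k}$
satisfies $v^*(z_{T_k})\geq v^*(x)-\eta$. Our $b$-strategy begins in this way.

As a reference, consider the continuation by $\sigma(x_{T_k})$. Let $z_t$ be the law
of $x_t$ under this continuation, and $y_t$ the expected payoff at stage $t$. On
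every block after $T_k$, the average of $(y_t)$ is at least $v^*(x)-2\eta$. Moreover
$z_t=Q(z_{t-1},\tau_t)$ and $y_t=G(z_{t-1},\tau_t)$, where the rule $\tau_t$ is the
conditional law of $a_t$ given $x_{t-1}$.

\medskip\noindent\textbf{Step 3: one epoch.} Let $j\geq k$ and $N=2^j$. Assume that
our strategy is defined up to stage $T_j$, that it has used only bits among
$\omega_1,\dots,\omega_j$, and that the law $u$ of $x_{T_j}$ satisfies
\begin{equation}\label{eqind}
D(u,z_{T_j})\leq2\sum_{k\leq i<j}e_i.
\end{equation}
This is true for $j=k$. For $\omega\in\{0,1\}^j$, let $u^\omega$ be the law of
$x_{T_j}$ given that the first $j$ bits are $\omega$. Then
$u=\frac1N\sum_\omega u^\omega$.

Applying Lemma \ref{lemRV} stage after stage, we obtain rules $\tau'_t$ for the stages
of epoch $j$ with the following properties. When they are played from $u$, the
expected payoff at each stage $t$ is at least $y_t-\eta$, and the final law $u'$
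satisfies $D(u',z_{T_{j+1}})\leq D(u,z_{T_j})$.

These rules reach only finitely many pairs $(t,x')$ of a stage of the epoch and a
state. Draw for each pair, independently, an action according to $\tau'_t(x')$. We
get a random pure strategy for the epoch. Since a play uses each pair at most once,
this random strategy induces the same process as the rules, from each $u^\omega$. Let
$(\pi^\omega)_{\omega\in\{0,1\}^j}$ be independent copies of it.

Given $\pi^\omega$, suppose that it is played from $u^\omega$. Let $U^\omega$ be the
law of the final state, and $Y^\omega_J$ the expected average payoff on a block $J$ of
the epoch. These are functions of $\pi^\omega$. By linearity in the initial law,
$$\frac1N\sum_\omega\E U^\omega=u',\qquad
\frac1N\sum_\omega\E Y^\omega_J\geq v^*(x)-3\eta.$$
For every value of $\pi^\omega$, the number $Y^\omega_J$ is the expected average payoff
on $J$ of a pure strategy from $x$. So $Y^\omega_J\leq v^*(x)+\eta$ by \eqref{equp}.
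The losses $R^\omega_J=(v^*(x)-Y^\omega_J)_+\in[0,1]$ therefore satisfy
$$R^\omega_J\leq v^*(x)+\eta-Y^\omega_J,\qquad\text{hence}\qquad
\sum_\omega\E R^\omega_J\leq4\eta N.$$
For fixed $J$ they are independent, and
$\E\exp(\lambda R^\omega_J)\leq\exp(e^\lambda\,\E R^\omega_J)$ by convexity. Thus
$$\PP\Big(\sum_\omega R^\omega_J>\varepsilon N\Big)
\leq\exp\big(-\lambda\varepsilon N+4\eta e^\lambda N\big)=\exp(-(2L+2)N).$$
The probability that this happens for some block of the epoch is at most
$2e^{-2N}<1/2$. On the other hand, by Lemma \ref{lemS} and Markov's inequality, the
event $d_{KR}(\frac1N\sum_\omega U^\omega,u')>2e_j$ has probability at most $1/2$.

We fix a realization of $(\pi^\omega)_\omega$ for which none of these events occurs.
During epoch $j$, our strategy plays $\pi^\omega$ when the first $j$ bits are
$\omega$. Its expected average payoff is at least $v^*(x)-\varepsilon$ on every block of
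the epoch, and \eqref{eqind} holds at $j+1$. Since $b(T_j)\geq j$, the induction defines
a $b$-strategy $\sigma^*$.

\medskip\noindent\textbf{Step 4: from blocks to evaluations.} Let $g_t$ be the expected
payoff of $\sigma^*$ at stage $t$, and put $m=(v^*(x)-\varepsilon)_+$. For a block $J$
after $T_k$ and an evaluation $\theta$,
$$\sum_{t\in J}\theta_tg_t\ \geq\ nm\min_J\theta\ \geq\
m\sum_{t\in J}\theta_t-n\big(\max_J\theta-\min_J\theta\big).$$
The oscillations of $\theta$ on the blocks add up to at most $I(\theta)$. Also
$\theta_t\leq I(\theta)$ for all $t$, because $\theta_t\to0$. Summing over the blocks,
we obtain
$$\gamma_\theta(x,\sigma^*)\geq v^*(x)-\varepsilon-(T_k+n)I(\theta).$$
This is at least $v^*(x)-2\varepsilon$ when $I(\theta)\leq\varepsilon/(T_k+n)$, and this
bound on the impatience does not depend on $x$. \hfill$\Box$

\section{Entropy and general compact state spaces}\label{sec4}

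\subsection{Strategies with small entropy}

A budget limits the number of tosses along every play. If we only limit the
randomness used on average, the jump from $0$ to $v^*$ is replaced by a linear
trade-off. Consider the house of subsection \ref{subG}. For a behavior strategy
$\sigma$ at $x_0$, let $H_T(\sigma)$ be the Shannon entropy, in bits, of
$(a_1,\dots,a_T)$.

\begin{pro}\label{proH}
In this house, every behavior strategy $\sigma$ satisfies
$$\ug(x_0,\sigma)\leq v^*(x_0)\,\liminf_{T\to\infty}\frac{H_T(\sigma)}{\log_2\ln T}.$$
Moreover, for each $\kappa\in[0,1]$,
$$\sup\Big\{\ug(x_0,\sigma):\ \limsup_{T\to\infty}\frac{H_T(\sigma)}{\log_2\ln T}
\leq\kappa\Big\}=\kappa\,v^*(x_0).$$
\end{pro}

\begin{proof}
Fix $n$, put $\Lambda=\Lambda(n,1)$, and for large $T$ let
$N=\lfloor\ln T/\ln\Lambda\rfloor$. At most $N$ values of $a_1\cdots a_T$ have
probability $1/N$ or more. By c) and \eqref{eqpay}, they all give the payoff $0$ on some
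interval $J\subset\{1,\dots,T\}$ of $n$ stages. By Markov's inequality, the other values
have total probability at most $H_T(\sigma)/\log_2N$. By \eqref{equp}, each of them gives
on $J$ an average payoff at most $v^*(x_0)+\|v_n-v^*\|_\infty$. Since
$\log_2N\sim\log_2\ln T$, we get
$$\inf_{I(\theta)\leq2/n}\gamma_\theta(x_0,\sigma)\leq
\big(v^*(x_0)+\|v_n-v^*\|_\infty\big)\liminf_{T\to\infty}\frac{H_T(\sigma)}{\log_2\ln T}.$$
Letting $n\to\infty$ proves the first assertion, and the inequality $\leq$ in the second.

For the reverse inequality, let $b(T)=\lfloor\log_2\ln(T+2)\rfloor$. By Theorem
\ref{thmU}, some $b$-strategy guarantees $v^*(x_0)-\varepsilon$. Play it with probability
$\kappa$, and otherwise play $0$ forever. Like any law on sequences of actions, the
resulting law is induced by a behavior strategy $\sigma$. It satisfies
$H_T(\sigma)\leq1+\kappa b(T)$ and $\ug(x_0,\sigma)\geq\kappa(v^*(x_0)-\varepsilon)$.
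\end{proof}

\subsection{General compact Gambling Houses}

The assumption on covering numbers cannot be removed from Theorem \ref{thmU}, even if
$\log_2\ln T$ is replaced by a much larger function.

\begin{thm}\label{thmI}
For every budget $b$ and every $\delta\in(0,1)$, there exist a deterministic compact non
expansive Gambling House, with infinitely many actions, and a state $x_0$ such that
$v^*(x_0)\geq1-\delta$ and $\ug(x_0,\sigma)=0$ for all $b$-strategies $\sigma$.
\end{thm}

\noindent\textbf{Proof of Theorem \ref{thmI}.} The state will contain infinitely many
clocks. It is cheap to set the remote clocks at random once, but a $b$-strategy would have
to reset clocks in a positive proportion of the epochs, and the costs are not summable.

\medskip\noindent\textbf{Step 1: the house.} Choose distinct primes $p_1,p_2,\dots$ with
$\sum_ii/p_i\leq\delta$. Let $Z=\prod_{i\geq1}\Z/p_i\Z$ and $\one=(1,1,\dots)\in Z$. Put
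$\chi(z)=0$ if $z(i)\in\{0,\dots,i-1\}$ for some $i$, and $\chi(z)=1$ otherwise.

We define stages $T_k$, and a partition of $\N^*$ into consecutive intervals $V_k$, by
induction from $T_1=1$. The interval $V_k$ consists of the first $2^{b(T_k)}$ indices not
used so far, and
$$P_k=\prod_{i\in V_k}p_i,\qquad T_{k+1}=T_k+P_k+k.$$
Note that $i\geq k$ for all $i\in V_k$. For $z\neq z'$, put $d(z,z')=1/k$, where $k$ is the
smallest index such that $z$ and $z'$ differ on $V_k$. This distance induces the product
topology, so $Z$ is compact.

Let $X=Z\times[0,1]\times\{0,1\}$, endowed with the sum of the three distances. Put
$$F(z,y,c)=\Big\{\big(z'+\one,\ (y-d(z,z'))_+,\ \chi(z')\big):\ z'\in Z\Big\},\qquad
r(z,y,c)=yc,$$
and $x_0=(0,1,0)$. The payoff is continuous. If the same $z'$ is chosen at two states, the
images differ only in their second coordinate, and by the triangle inequality the distance
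does not increase. So the house is compact non expansive. We denote by $z'_t$ the choice at
stage $t$, and by $(z_t,y_t,c_t)$ the resulting state.

\medskip\noindent\textbf{Step 2: the value.} Fix $k$, and a multiple $T$ of
$P_1\cdots P_{k-1}$. Let $z'_1$ vanish on $V_1,\dots,V_{k-1}$ and have independent uniform
coordinates elsewhere. For $t\geq2$ let $z'_t=z_{t-1}$. Then $y_t\geq1-1/k$ for all $t$. For
each $i$, the expected proportion of the stages $t\leq T$ with
$z'_t(i)\in\{0,\dots,i-1\}$ is $i/p_i$. So for some value of $z'_1$, we have $c_t=0$ at no
more than $\delta T$ of these stages. Hence $v_T(x_0)\geq(1-1/k)(1-\delta)$. Letting $T$ and
then $k$ go to infinity, we get $v^*(x_0)\geq1-\delta$.

\medskip\noindent\textbf{Step 3: $b$-strategies.} Fix a $b$-strategy $\sigma$. Let $E_k$ be
the event that $y_{T_k}>0$ and that $d(z_{t-1},z'_t)\geq1/k$ for some
$t\in\{T_k+1,\dots,T_{k+1}\}$. If $E_k$ and a later event $E_{k'}$ both occur, then
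$y_{T_{k+1}}>0$, so that $y_{T_k}-y_{T_{k+1}}\geq1/k$. Therefore $\sum_k\one_{E_k}/k\leq2$
along every play. Taking expectations, we obtain
$$\liminf_{k\to\infty}\PP(E_k)=0.$$

Fix $k$. Under $\sigma$, the variable $z_{T_k}$ takes at most $2^{b(T_k)}=|V_k|$ values.
Assign to these values $z$ distinct indices $i_z\in V_k$. By the Chinese remainder theorem,
there is $s\in\{0,\dots,P_k-1\}$ such that $z(i_z)+s=0$ modulo $p_{i_z}$ for all of them. Let
$$J_k=\{T_k+s+1,\dots,T_k+s+k\}\subset\{T_k+1,\dots,T_{k+1}\}.$$

Suppose that $E_k$ does not occur. If $y_{T_k}=0$, the payoff is $0$ on $J_k$. Otherwise
$z'_t$ agrees with $z_{t-1}$ on $V_k$ for all $t\in\{T_k+1,\dots,T_{k+1}\}$. With
$z=z_{T_k}$, the coordinate $z'_t(i_z)$ then takes the values $0,\dots,k-1$ as $t$ runs through
$J_k$. Since $k\leq i_z$, the payoff is again $0$ on $J_k$.

The uniform evaluation $\theta^k$ on $J_k$ thus satisfies $I(\theta^k)\leq2/k$ and
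$\gamma_{\theta^k}(x_0,\sigma)\leq\PP(E_k)$. It follows that $\ug(x_0,\sigma)=0$.
\hfill$\Box$

\begin{rem}
We do not know whether the integral condition of Theorem \ref{thmU} is the weakest condition
on covering numbers under which \eqref{B} is sufficient. Nor do we know the threshold for
deterministic houses with finitely many actions on an arbitrary compact space.
\end{rem}

\section{References}

\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{5pt}

Alth\"ofer, I. (1994): On sparse approximations to randomized strategies and convex
combinations. Linear Algebra and its Applications, 199, 339--355.

Blackwell, D. (1962): Discrete dynamic programming. Annals of Mathematical Statistics, 33,
719--726.

Bollob\'as, B., S. Janson and O. Riordan (2011): On covering by translates of a set. Random
Structures and Algorithms, 38, 33--67.

Burrows, M. and D.J. Wheeler (1994): A block-sorting lossless data compression algorithm.
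Research Report 124, Digital Systems Research Center.

Chatterjee, K., R. Saona and B. Ziliotto (2022): Finite-memory strategies in POMDPs with
long-run average objectives. Mathematics of Operations Research, 47, 100--119.

Dudley, R.M. (1969): The speed of mean Glivenko--Cantelli convergence. Annals of Mathematical
Statistics, 40, 40--50.

Erd\H{o}s, P. (1954): Some results on additive number theory. Proceedings of the American
Mathematical Society, 5, 847--853.

Furstenberg, H. (1981): Recurrence in Ergodic Theory and Combinatorial Number Theory. Princeton
University Press.

Hub\'a\v{c}ek, P., M. Naor and J. Ullman (2016): When can limited randomness be used in
repeated games? Theory of Computing Systems, 59, 722--746.

Li, X. (2016): Uniform value for some nonexpansive optimal control problems with general
evaluations. arXiv:1603.03936.

Lipton, R.J. and N.E. Young (1994): Simple strategies for large zero-sum games with
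applications to complexity theory. Proceedings of the 26th ACM Symposium on Theory of
Computing, 734--740.

McDiarmid, C. (1989): On the method of bounded differences. Surveys in Combinatorics,
Cambridge University Press, 148--188.

Newman, I. (1991): Private vs.\ common random bits in communication complexity. Information
Processing Letters, 39, 67--71.

Neyman, A. and D. Okada (2000): Repeated games with bounded entropy. Games and Economic
Behavior, 30, 228--247.

Neyman, A. and D. Okada (2009): Growth of strategy sets, entropy, and nonstationary bounded
recall. Games and Economic Behavior, 66, 404--425.

Oxtoby, J.C. (1952): Ergodic sets. Bulletin of the American Mathematical Society, 58, 116--136.

Renault, J. (2011): Uniform value in dynamic programming. Journal of the European Mathematical
Society, 13, 309--330.

Renault, J. and X. Venel (2012): A distance for probability spaces, and long-term values in
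Markov Decision Processes and Repeated Games. arXiv preprint, February 2012. We use the
numbering of this version. A revised version appeared in Mathematics of Operations Research,
42 (2017), 349--376.

Rosenberg, D., E. Solan and N. Vieille (2002): Blackwell optimality in Markov decision
processes with partial observation. Annals of Statistics, 30, 1178--1193.

Venel, X. and B. Ziliotto (2016): Strong uniform value in gambling houses and partially
observable Markov decision processes. SIAM Journal on Control and Optimization, 54, 1983--2008.

Venel, X. and B. Ziliotto (2021): History-dependent evaluations in partially observable Markov
decision process. SIAM Journal on Control and Optimization, 59, 1730--1755.

\endgroup

\end{document}
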